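# Channel Coding With Increased Encoder Side Information: The Best Computable Approximation Ratio Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-alphabet memoryless channel with i.i.d. states $(S_{1,i},S_{2,i})$. The encoder knows $S_1^n$ noncausally, the decoder knows $S_2^n$, and the encoder also receives a rate-limited description of $S_2^n$. Shirazi, Basher and Permuter gave a single-letter lower bound on the capacity, conjectured that it is tight, and designed an algorithm to evaluate it. We determine how well any algorithm can approximate this capacity when its input is a channel with rational parameters and alphabets of arbitrary finite size. Their bound is always within a factor of two. We prove that no algorithm, whatever its running time, guarantees a smaller constant factor, even with a fixed additive error. Consequently, every computable inner bound and every computable outer bound misses the capacity of some channel by a factor of nearly two or more. The proof reduces from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

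**Index Terms.** Approximation ratio, channel capacity, computability, duality, Gelfand–Pinsker coding, partial side information, subgroup tests, Wyner–Ziv coding.

## I. Introduction

This paper concerns a point-to-point channel whose state has two correlated parts. One is the encoder's side information (ESI), $S_1$, and the other is the decoder's side information (DSI), $S_2$. Before transmission, the encoder also receives a description of the DSI at rate $R'$. This is channel coding Case 2 of Shirazi, Basher and Permuter [1], the only one of their six basic problems whose bounds do not meet. We show that its capacity $C_2$ cannot be computed from the description of the channel, and we find the exact ratio to which it can be approximated.

An informal example explains the number two. Suppose that $S_{2,i}$ is a $\nu$-bit secret that determines which inputs the channel accepts at time $i$, and that $S_{1,i}$ contains one random accepted input. Describing two secrets costs $2\nu$ bits. Indicating a pair of times with *equal* secrets costs only $\nu$ bits, and it lets the encoder use at each of these times the input it observed at the other. In this way the decoder learns something about the ESI. If that knowledge is useful, the description has been twice as efficient. We construct channels for which it is undecidable whether a useful way of pairing the times exists.

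### A. Channel capacity with state information

Gelfand and Pinsker [2] found the capacity with noncausal ESI, and Cover and Chiang [3] added correlated DSI. Heegard and El Gamal [4] studied rate-limited descriptions of the state. Single-letter formulas are known for three close relatives of our problem:

- there is no ESI (Rosenzweig, Steinberg and Shamai [5]);
- the ESI is causal [1];
- the description is of the ESI and goes to the decoder (Steinberg [6]).

For Case 2, the authors of [1] combined Wyner–Ziv coding [7] with Gelfand–Pinsker coding to obtain a lower bound $C_2^{lb}$. They gave two upper bounds, each differing from it by one Markov relation, and conjectured that $C_2=C_2^{lb}$.

### B. Duality

The source coding dual of Case 2 has a single-letter solution [1, Theorem 2, Case 1], and the duality transformation of [1] turns that solution into $C_2^{lb}$. Our results measure how far this duality extends. The transformed formula does not always give the capacity, but no computable formula has a better worst-case ratio.

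### C. Computational algorithms and their limits

Algorithms of Blahut–Arimoto type evaluate the Gelfand–Pinsker capacity [8] and the bound $C_2^{lb}$ [1]. Körner [9] raised the general question of computable characterizations in information theory. Negative answers are known for channels with memory [10] and for network coding [11]. Wydaeghe [12] found the order of the best computable additive approximation for Gaussian relay networks as the number of nodes grows. That paper also surveys recent results for discrete relay and interference channels.

The closest work in method is that of Xiao [13], who proved that quantum capacity cannot be approximated within one qubit. It also starts from the subgroup tests of [14], [15], lets the block supply the points of a permutation action, and compares local tables of identifiers along a matching. There, the action is recovered from a nearly optimal input, and the gap is additive. To reach a sharp ratio, we must recover an action from a code that realizes an arbitrarily small part of the possible gain.

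We adapt several known ideas. The saving from pairing is analogous to that in index coding [16]. We also use powering by random walks [17], the chain-rule argument behind the area theorem [18], Shearer's inequality [19], random functions against an adversary with advice [20], and leftover hashing [21].

### D. Organization and main contributions

The main contribution is Theorem 1, which rules out every computable approximation ratio below two. Its two main ingredients are an undecidable labeling game with arbitrarily small soundness (Lemma 1), and a lemma that extracts a bounded-degree graph from an arbitrary description of the DSI (Lemma 3). The matching upper bound, Theorem 2, follows quickly from the Gelfand–Pinsker converse. It is included to show that Theorem 1 cannot be improved.

Section II gives the definitions and Section III the results. Section IV constructs the channels, and Section V lists open problems. The proofs are in Appendices A–E.

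## II. Problem Setting and Definitions

**Notation.** Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $\mathbb F_q$ is the field with $q$ elements.

**Definition 1.** An *instance* consists of finite alphabets, rational PMFs $p(s_1,s_2)$ and $p(y|x,s_1,s_2)$, and a rational $R'>0$. The states are i.i.d. and the channel is memoryless.

**Definition 2.** A *code* of length $n$ and rate $R$ consists of

- a description $T=T(S_2^n)$ with at most $2^{nR'}$ values;
- an encoder $X^n=X^n(W,S_1^n,T)$;
- a decoder $\hat W=\hat W(Y^n,S_2^n)$.

The message $W$ is uniform on $[\lceil 2^{nR}\rceil]$ and independent of the states. The *capacity* $C_2$ is the supremum of the rates for which $\Pr\{\hat W\ne W\}\to0$ is possible.

By [1, Theorem 1], $C_2$ is at least

$$
C_2^{lb}=\max_{\substack{p(v|s_2)\,p(u,x|s_1,v)\\ I(V;S_2|S_1)\le R'}} \big[I(U;Y,S_2|V)-I(U;S_1|V)\big]. \tag{1}
$$

This function is concave in $R'$, and the auxiliary alphabets have explicit cardinality bounds [1, Lemma 1]. Concavity and nonnegativity give $C_2^{lb}(R'+\delta)\le(1+\delta/R')C_2^{lb}(R')$. A grid search therefore computes $C_2^{lb}$ to any prescribed accuracy.

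**Definition 3.** A *$(\rho,\beta)$-approximation* is an algorithm that halts on every instance and returns a rational $\hat C$ with

$$\hat C\le C_2\le\rho\hat C+\beta .$$

## III. Main Results

### A. Channel coding with increased ESI

**Theorem 1.** There is an algorithm that takes a Turing machine $\mathfrak M$ and a rational $\epsilon\in(0,1)$, and returns an instance and a rational $\Gamma\ge1/\epsilon$, such that $C_2^{lb}\ge\Gamma$ and

$$
\begin{aligned}
\mathfrak M\text{ halts}\quad&\Longrightarrow\quad C_2\ge(2-\epsilon)\Gamma,\\
\mathfrak M\text{ does not halt}\quad&\Longrightarrow\quad C_2\le(1+\epsilon)\Gamma .
\end{aligned}
$$

**Theorem 2.** Every instance satisfies $C_2\le2C_2^{lb}$.

The proofs are in Appendices A and B.

### B. Consequences for algorithms and bounds

**Corollary 1.** Let $1\le\rho<2$ and $\beta\ge0$.

1. No $(\rho,\beta)$-approximation exists. A $(2,\beta)$-approximation exists whenever $\beta>0$.
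2. Let $C^{in}\le C_2$ be a lower bound that can be computed from the instance to any accuracy. Then $C_2>\rho C^{in}+\beta$ on some instance. This applies to $C_2^{lb}$ and to its $k$-letter version, even if $k$ is a computable function of the instance.
3. Suppose that an algorithm, given an instance, lists valid rational upper bounds on $C_2$, possibly forever. For every $\epsilon>0$, there is an instance with $0<C_2\le(1+\epsilon)C_2^{lb}$ on which every listed bound exceeds $\rho C_2$.

*Proof.* Apply Theorem 1 with $\epsilon$ so small that $\rho(1+\epsilon)+\beta\epsilon<2-\epsilon$. Since $\beta\le\beta\epsilon\Gamma$, a $(\rho,\beta)$-approximation would return $\hat C>(1+\epsilon)\Gamma$ exactly when $\mathfrak M$ halts. This is impossible. The positive claim follows from Theorem 2 by approximating $C_2^{lb}$ from below.

If part 2 failed, approximating $C^{in}$ from below within one bit would give a $(\rho,\beta+2)$-approximation.

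If part 3 failed, a bound below $(2-\epsilon)\Gamma$ would be listed exactly when $\mathfrak M$ does not halt. But the nonhalting machines cannot be enumerated. ∎

*Remark.* These statements concern methods that work for all instances. The alphabets in Theorem 1 depend on $\mathfrak M$ and $\epsilon$. We do not claim that the capacity of any one instance is a noncomputable number.

## IV. Construction of the Channels

### A. A labeling game

In the following game a graph is chosen first, random identifiers are then placed on its vertices, and the vertices are labeled last. In the channel, the description will choose the graph, the ESI will supply the identifiers, and the encoder will choose the labels.

**Definition 4.** A *labeling game* consists of nonempty finite sets $\mathcal P$ (port types), $\mathcal Z$ (identifiers), $\Lambda$ (labels) and $\mathcal L$ (indices), together with maps

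$$\mathrm{in}_a,\mathrm{out}_a:\mathcal Z\times\Lambda\to\mathcal L,\qquad a\in\mathcal P .$$

Put $m=|\mathcal P|$ and $L=|\mathcal L|$. On $n$ vertices, a *port* is a pair $e=(i,a)\in[n]\times\mathcal P$. Given identifiers $z^n$ and labels $\zeta^n$, write $\mathrm{in}(e)=\mathrm{in}_a(z_i,\zeta_i)$ and $\mathrm{out}(e)=\mathrm{out}_a(z_i,\zeta_i)$.

A *$b$-wiring* assigns to each port $e$ a set $\mathcal N(e)$ of at most $b$ ports. A port $e'$ is *served* if $\mathrm{out}(e)=\mathrm{in}(e')$ for some $e$ with $e'\in\mathcal N(e)$. The *value* of the wiring is

$$\frac1{nm}\,\mathbb E\Big[\max_{\zeta^n}\#\{\text{served ports}\}\Big],$$

where the identifiers are i.i.d. uniform. A *pairing* is a 1-wiring given by a perfect matching of the ports in which matched ports lie at different vertices.

**Lemma 1.** From $\mathfrak M$, a rational $\eta\in(0,1)$ and an integer $b\ge1$, one can compute a labeling game with the following properties. If $\mathfrak M$ halts, some pairing has value at least $1-\eta$. Otherwise, every $b$-wiring on any number of vertices has value at most $\eta$.

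The proof is in Appendix C.

### B. Secrets, names and tags

For an integer $\nu\ge\max\{5,2L\}$, put

$$M=2^\nu,\qquad q=2^{\nu^2},\qquad \mathcal J=\mathbb F_q^{\mathcal L}.$$

Elements of $[M]$ are *secrets*, and elements of $\mathcal J$ are *names*. Coordinate $l$ of a name $j$ is $j[l]$. A *tag function* is a map $c:[M]\times\mathcal J\to[\nu]$.

Given a PMF $\mu$ on $[M]$, call a secret $\alpha$ *light* if $\mu(\alpha)\le\nu^{-5}$. Define

$$
\mathcal F(\mu)=\Big\{x\in\mathcal J:\ \mu\{\alpha\text{ light}:c(\alpha,x)=y\}>2/\nu\text{ for some }y\Big\}.
$$

These are the names whose tags can be guessed unusually well on light secrets. For a joint PMF $P$ of two secrets $(A,A')$, let $P_{j,y}$ be the law of $A$ given $c(A',j)=y$.

The next lemma says that, apart from a small set of exceptions, seeing the tag of one name helps only with that same name.

**Lemma 2.** One can compute a tag function such that every $P$ has a set $\mathcal E(P)\subseteq\mathcal J$ of size at most $2M^4-2$ with

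$$\mathcal F(P_{j,y})\subseteq\mathcal E(P)\cup\{j\} \tag{2}$$

whenever $j\notin\mathcal E(P)$ and $P_{j,y}$ is defined. Moreover, $|\mathcal F(\mu)|<2M^4$ for every $\mu$.

The proof is in Appendix D.

### C. The channel

Put $\eta=\epsilon/16$ and $b=\lceil4/\eta\rceil$. Take the game of Lemma 1 and the tag function of Lemma 2. The integer $\nu$ will be chosen last. Set

$$R'=m\nu/2+1,\qquad\Gamma=m\nu^2/2 .$$

Time $i$ has $m$ ports $e=(i,a)$. The states, input and output at that time are as follows.

- **DSI.** It consists of a secret $A_e$ for each port.
- **ESI.** It consists of an identifier $Z_i\in\mathcal Z$ and, for each port, a tagged name $E_e=(J_e,c(A_e,J_e))$. All the variables $A_e,J_e,Z_i$ are independent and uniform.
- **Input.** It consists of a label $\zeta_i\in\Lambda$ and, for each port, a name $\hat J_e$, a tag $\hat c_e\in[\nu]$ and a data symbol $D_e\in\mathbb F_q$.
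- **Output.** Let $\bar J_e=\hat J_e$ if $\hat c_e=c(A_e,\hat J_e)$, and let $\bar J_e=\perp$ otherwise. Call $\kappa_e=J_e[\mathrm{in}(e)]$ the *key* of $e$. For each port, the channel draws a fresh uniform $\xi_e\in\mathbb F_q$ and outputs

$$
K_e=\bar J_e[\mathrm{out}(e)],\qquad \xi_e,\qquad O_e=D_e+\xi_e\kappa_e , \tag{3}
$$

where $K_e=\perp$ if $\bar J_e=\perp$.

Thus the decoder can read $D_e$ if the key $\kappa_e$ appears as an output $K_{e'}$ at a known port $e'$.

For a block of length $n$, let $N=nm$. The symbols $A,J,E,D,\kappa,\xi,O$ without subscripts denote the vectors over all $N$ ports; in particular, $A=S_2^n$. Constants in $\mathcal O(\cdot)$ are computable from $\eta$ and the game. They do not depend on $\nu$, $n$ or the code.

### D. The structure of an arbitrary code

The next lemma says that a code can expose about half of the secrets. At every other port, an accepted name is essentially a copy of one of $b$ names, whose locations depend on the DSI alone.

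**Lemma 3.** For every code for this instance, there are a partition of the ports into *exposed* and *hidden* ports, and a $b$-wiring $\mathcal N$, both functions of $A$, with the following properties. Define

$$
\tilde J_e=\begin{cases}\bar J_e,& e\text{ is hidden and }\bar J_e\notin\{J_{e'}:e'\in\mathcal N(e)\},\\ \perp,&\text{otherwise.}\end{cases}
$$

Then

$$\mathbb E\,\#\{\text{exposed ports}\}\le N\big(\tfrac12+2\eta+\tfrac2\nu\big), \tag{4}$$

$$\sum_eH(\tilde J_e|A)=\mathcal O(N\nu\log\nu). \tag{5}$$

The proof is in Appendix E.

## V. Open Problems

The two-sided channel problem of [1, Section VII] also has a description of the ESI at the decoder. Setting its rate to zero gives Case 2, so no ratio below two is computable there either. We do not know whether the ratio two is attainable for that problem.

Our alphabets are very large. It remains open whether $C_2$ is computable for each fixed choice of alphabets, and whether $C_2=C_2^{lb}$ when all alphabets are binary.

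## Appendix A. Proof of Theorem 1

### A. The single-letter bound

Let $V=S_2$ or an erasure, according to an independent fair coin. Then $I(V;S_2|S_1)\le m\nu/2$. Let $U$ be uniform on $\mathbb F_q^m$ and independent of $(S_1,S_2,V)$.

When $V=S_2$, enter at port $a$ the name whose coordinates all equal $U_a$, together with its correct tag. The outputs $K_e$ then reveal $U$. Hence (1) gives $C_2^{lb}\ge m\nu^2/2=\Gamma$.

### B. Achievability when the machine halts

Take a pairing of value at least $1-\eta$, on $n_0$ vertices.

*Codebook generation.* Let $\mathcal C\subseteq\mathcal S_2^{n_0}$ consist of the assignments in which paired ports have equal secrets. Then $|\mathcal C|=2^{n_0m\nu/2}$. Paired ports lie at different vertices, so each letter of a uniform element of $\mathcal C$ is uniform on $\mathcal S_2$.

Let $n$ be a multiple of $n_0|\mathcal C|$; other lengths are handled by padding. Let $\mathcal C_n$ be the set of concatenations of $n/n_0$ elements of $\mathcal C$ that use each element equally often. It has $2^{nm\nu/2-o(n)}$ members. They all lie in the type class $\mathcal T$ of the uniform PMF, and $|\mathcal T|\le2^{nm\nu}$.

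A uniform permutation of the times therefore maps a given member of $\mathcal T$ into $\mathcal C_n$ with probability at least $2^{-nm\nu/2-o(n)}$. Among $2^{nR'}$ independent permutations, all fail with probability at most $\exp(-2^{n-o(n)})$. By the union bound, some list of $2^{nR'}$ permutations works for every member of $\mathcal T$. Fix such a list.

Also fix a code in $\mathbb F_q^N$ with minimum distance greater than $4\eta N$ and at least $q^{(1-4\eta)N}2^{-N}$ words. It exists by the Gilbert–Varshamov bound.

*Encoding.* The state encoder finds a member of $\mathcal T$ nearest to $S_2^n$ in Hamming distance and sends the index of a permutation that works for it. This arranges the times into $n/n_0$ copies of the pairing, known to both encoder and decoder.

In each copy, the encoder chooses labels that maximize the number of served ports. At a port $e$ with partner $e'$, it enters $(\hat J_e,\hat c_e)=E_{e'}$. It takes $D$ to be the codeword of the message.

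*Decoding.* For each port $e'$ with partner $e$, the decoder estimates $D_{e'}$ by $O_{e'}-\xi_{e'}K_e$, or by zero if $K_e=\perp$. It then finds the nearest codeword.

*Analysis of the probability of error.* If $A_e=A_{e'}$ and $e'$ is served, then $K_e=\kappa_{e'}$ and the estimate is correct. With probability tending to one, $S_2^n$ is within distance $o(n)$ of $\mathcal T$, so only $o(n)$ pairs have unequal secrets.

The identifiers are independent of the chosen permutation. By the law of large numbers over the copies, the fraction of unserved ports is at most $\eta+o(1)$ with probability tending to one. There are then at most $2\eta N$ errors, and decoding succeeds. Hence

$$C_2\ge m\big((1-4\eta)\nu^2-1\big)\ge(2-\epsilon)\Gamma,$$

provided that $\nu^2\ge4/\epsilon$.

### C. Converse when the machine does not halt

We first record a hashing inequality. If $(D,\kappa)$ has any law on $\mathbb F_q^N\times\mathbb F_q^N$, and $\xi$ is uniform and independent of it, then

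$$H(O|\xi)\ge H(\kappa)-N. \tag{6}$$

Indeed, two pairs $(d,k)$ and $(d',k')$ give the same $O$ with probability at most $q^{-d_H(k,k')}$, where $d_H$ is Hamming distance. Jensen's inequality over $\xi$ yields

$$H(O|\xi)\ge-\mathbb E\log w(\kappa),\qquad w(k)=\sum_{k'}\Pr\{\kappa=k'\}\,q^{-d_H(k,k')}.$$

Since $\sum_kw(k)\le2^N$, nonnegativity of divergence gives (6).

Now fix a code and apply Lemma 3. Let $G$ consist of

- all identifiers and labels;
- $K_e$ for every exposed port;
- $\tilde J_e$ for every port;
- for every hidden $e$, a pointer to the first $e'\in\mathcal N(e)$ with $\bar J_e=J_{e'}$, or a mark that there is none;
- the key of every served port.

The wiring is a function of $A$, which is independent of the identifiers. By Lemma 1, the expected number of served ports is at most $\eta N$. Given $A$, each pointer has at most $b+1$ values. Together with (4) and (5), this gives

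$$H(G|A)\le N\nu^2\big(\tfrac12+3\eta\big)+\mathcal O(N\nu\log\nu). \tag{7}$$

Regard $J$ as an array of $NL$ field elements. Let $\mathcal Q$ be the set of positions $(e',\mathrm{out}(e))$ with $e'\in\mathcal N(e)$ and $\mathrm{out}(e)\ne\mathrm{in}(e')$. It is determined by $(A,G)$ and contains none of the $N$ key positions. Put $G^+=(G,J_{\mathcal Q})$.

The pair $(A,G^+)$ determines every $K_e$. This is immediate for exposed ports. For a hidden port without a pointer, $\bar J_e=\tilde J_e$. For a hidden port pointing to $e'$, the output $K_e=J_{e'}[\mathrm{out}(e)]$ either belongs to $J_{\mathcal Q}$ or is the key of the served port $e'$.

The noise $\xi$ is independent of $(W,A,G^+,D,\kappa)$. Therefore

$$
\begin{aligned}
I(W;Y^n|A)&\le I(W;G^+,O|A,\xi)\\
&\le H(G^+|A)+N\nu^2-H(G^+|W,A)-H(O|G^+,W,A,\xi)\\
&\overset{(a)}\le H(G^+|A)+N\nu^2-H(G^+,\kappa|W,A)+N\\
&\overset{(b)}\le H(G|A)+N .
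\end{aligned}
$$

Step (a) is (6), conditioned on $(G^+,W,A)$. For (b), note first that

$$H(G^+|A)\le H(G|A)+\nu^2\,\mathbb E|\mathcal Q| .$$

Next, $J$ is uniform given $(W,A)$, and $(A,G^+,\kappa)$ determines $N+|\mathcal Q|$ of its entries together with their positions. Thus

$$H(G^+,\kappa|W,A)\ge I(J;G^+,\kappa|W,A)\ge\nu^2\big(N+\mathbb E|\mathcal Q|\big).$$

Fano's inequality and (7) now give

$$C_2\le(1+6\eta)\Gamma+\mathcal O(\nu\log\nu).$$

Since $\Gamma=m\nu^2/2$, we can compute $\nu\ge\max\{5,2L\}$ with $\nu^2\ge4/\epsilon$ for which this bound is at most $(1+\epsilon)\Gamma$. This choice does not require knowing whether $\mathfrak M$ halts, and it ensures $\Gamma\ge1/\epsilon$. ∎

## Appendix B. Proof of Theorem 2

Fix a code, and put $U_i=(W,Y^{i-1})$ and $F_i=S_{1,i+1}^n$. Given $S_2^n$, the variables $W,S_{1,1},\dots,S_{1,n}$ are independent. As in [2], the Csiszár sum identity gives

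$$\sum_iI(F_i;Y_i|U_i,S_2^n)=\sum_iI(U_i;S_{1,i}|F_i,S_2^n).$$

Hence

$$
\begin{aligned}
I(W;Y^n|S_2^n)&\le\sum_iI(U_i;Y_i|S_2^n)\\
&=\sum_i\big[I(U_i;Y_i|F_i,S_2^n)-I(U_i;S_{1,i}|F_i,S_2^n)\big]+\sum_iI(F_i;Y_i|S_2^n).
\end{aligned}\tag{8}
$$

We show that each of the two sums is at most $nC_2^{lb}$.

Let $V_i=(T,S_2^{i-1},F_i)$. Then $V_i-S_{2,i}-S_{1,i}$ is a Markov chain. Given $(S_2^n,S_{1,i}^n)$, the law of $(W,S_1^{i-1},X^n,Y^{i-1})$ depends only on $(V_i,S_{1,i})$. So $(V_i,U_i,X_i)$ has the factorization required in (1). Also,

$$\sum_iI(V_i;S_{2,i}|S_{1,i})=\sum_iI(T;S_{2,i}|S_2^{i-1},S_1^n)=I(T;S_2^n|S_1^n)\le nR'.$$

Given $(V_i,S_{2,i})$, the triple $(S_{1,i},U_i,Y_i)$ is independent of $S_{2,i+1}^n$. The $i$th bracket in (8) therefore equals

$$
I(U_i;Y_i|V_i,S_{2,i})-I(U_i;S_{1,i}|V_i,S_{2,i})
=I(U_i;Y_i,S_{2,i}|V_i)-I(U_i;S_{1,i}|V_i).
$$

Concavity of (1) in $R'$ bounds the first sum by $nC_2^{lb}$.

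For the second sum, reverse time. Take $V_i'=(T,S_{2,i+1}^n,S_1^{i-1})$ and $U_i'=F_i$. The factorization and the rate constraint hold by the same argument. Now $I(U_i';S_{1,i}|V_i')=0$, and the objective in (1) equals

$$I(F_i;Y_i|S_1^{i-1},S_2^n)\ge I(F_i;Y_i|S_2^n).$$

The inequality holds because $F_i$ and $S_1^{i-1}$ are independent given $S_2^n$. So the second sum is also at most $nC_2^{lb}$, and Fano's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 1

### A. Subgroup tests

For a free group with a finite basis, let $\mathcal G$ consist of the basis elements and their inverses. Let $B_r$ be the set of elements of length at most $r$. Actions are on the right. Given a family of *legal* subsets of $B_k$, call a point $\omega$ of an action legal if $\{w\in B_k:\omega w=\omega\}$ is legal.

**Fact 1** ([14, Theorems 7.3 and 7.4], [15, Theorem 2.31]; see also [13, Proposition 2]). From $\mathfrak M$ one can compute a finite basis, an integer $k\ge1$, a family of legal subsets of $B_k$, and a rational $\delta\in(0,1]$ with the following properties. If $\mathfrak M$ halts, some action on a nonempty finite set has only legal points. Otherwise, in every such action, at least a fraction $\delta$ of the points are illegal.

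In the terminology of [14], a point is legal if its stabilizer passes every challenge of positive probability.

We may assume that $k\ge2$ and that, in the halting case, no word of odd length fixes a point of the legal action. To arrange this, replace each basis element $g$ by a product $g'g''$ of two new basis elements, double $k$, and apply the old test to these products. The nonhalting case is preserved by restricting actions. In the halting case, replace the legal action $\Omega$ by $\Omega\times\mathbb Z_2$, with

$$(\omega,x)g'=(\omega g,x+1),\qquad(\omega,x)g''=(\omega,x+1).$$

### B. The game

Put $h=\delta/(|B_k||\mathcal G|)$, and choose an odd $t\ge k$ with $(1-h^2)^{t/2}\le\eta/4$. Let $\mathcal P=\mathcal G^t$ be the set of all words of length $t$, reduced or not. Write $\bar a$ for the formal inverse of $a\in\mathcal P$. Set

$$
d=\lceil4b/\eta\rceil,\quad\Delta=m(b+d),\quad\ell=\lceil4\Delta|B_{2t}|/\eta\rceil,\quad\sigma_*=k^\ell,\quad r=(\sigma_*+2)t,
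$$

and choose $\mathcal Z$ with

$$|\mathcal Z|\ge\eta^{-1}\max\{2|B_r|^2,\ 4\Delta(\Delta+1)^{2\sigma_*}\}.$$

A label is a function $\zeta:B_r\to\mathcal Z$. It is *valid* for $z$ if

- (V1) $\zeta(1)=z$;
- (V2) $\zeta(u)=\zeta(v)$ implies $\zeta(uw)=\zeta(vw)$ whenever $u,v,uw,vw\in B_r$;
- (V3) for every $u\in B_t$, the set $\{w\in B_k:\zeta(uw)=\zeta(u)\}$ is legal.

For valid labels, define

$$
\mathrm{out}_a(z,\zeta)=\big(\bar a,\ (\zeta(au))_{u:\ u,\,au\in B_r}\big),\qquad
\mathrm{in}_a(z,\zeta)=\big(a,\ (\zeta(u))_{u:\ u,\,\bar au\in B_r}\big).
$$

For invalid labels, let $\mathrm{in}$ and $\mathrm{out}$ take two different special values. Let $\mathcal L$ be the set of all these values. Then $\mathrm{out}(i,a)=\mathrm{in}(j,a')$ holds exactly when both labels are valid, $a'=\bar a$, and

$$\zeta_i(au)=\zeta_j(u)\quad\text{whenever }u,au\in B_r. \tag{9}$$

Condition (9) is symmetric between $(i,a)$ and $(j,\bar a)$.

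### C. The machine halts

Take the points of the legal action as vertices, and pair $(\omega,a)$ with $(\omega a,\bar a)$. These ports lie at different vertices because $t$ is odd. The labels $\zeta_\omega(u)=z_{\omega u}$ satisfy (9).

The label $\zeta_\omega$ is valid whenever the identifiers on $\omega B_r$ are distinct. This fails with probability at most $|B_r|^2/|\mathcal Z|\le\eta/2$. So each port is served with probability at least $1-\eta$.

### D. The machine does not halt

Fix a $b$-wiring, and draw an arc from $e$ to each $e'\in\mathcal N(e)$. We will glue the labels into a partial action and count served ports by a random walk on it.

*Step 1: removing exceptions.* At most $bnm/d\le\eta nm/4$ ports have more than $d$ incoming arcs. Count them all as served, and delete their incoming arcs. Every vertex now meets at most $\Delta$ arcs.

Call a vertex *crowded* if another vertex with the same identifier can be reached along at most $2\sigma_*$ remaining arcs, ignoring directions. This does not depend on the labels, and it has probability at most $\eta/(4\Delta)$.

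Now fix any identifiers and labels. Call a remaining arc $e\to e'$ *satisfied* if $\mathrm{out}(e)=\mathrm{in}(e')$. Let $\mathrm{dist}$ be the distance between vertices along satisfied arcs, again ignoring directions. For $\sigma\le\sigma_*$, put

$$Q_\sigma(i)=\{j\text{ not crowded}:\ \mathrm{dist}(i,j)\le\sigma,\ z_j\in\zeta_i(B_{2t})\}.$$

The members of this set have distinct identifiers, so $|Q_\sigma(i)|\le|B_{2t}|$. The sets increase with $\sigma$. Hence, for each $i$, at most $|B_{2t}|$ of the values $\sigma\in\{1,k,\dots,k^{\ell-1}\}$ have $Q_\sigma(i)\ne Q_{k\sigma}(i)$. Fix one of these $\ell$ values for which this happens at no more than $\eta n/(4\Delta)$ vertices, and call those vertices *unstable*.

Let $\mathcal V$ be the set of vertices that have valid labels and are neither crowded nor unstable. In expectation, at most $\eta n/2$ satisfied arcs meet a vertex outside $\mathcal V$. It remains to show that at most $\eta nm/4$ ports are served by satisfied arcs inside $\mathcal V$. We may assume that $\mathcal V$ is nonempty.

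*Step 2: gluing the labels.* Suppose that $(i,u),(j,v)\in\mathcal V\times B_t$ satisfy $\zeta_i(u)=\zeta_j(v)$ and $\mathrm{dist}(i,j)\le k\sigma$. We claim that

$$\zeta_i(ux)=\zeta_j(vx)\ \text{ for all }x\in B_t,\qquad\text{and}\qquad\mathrm{dist}(i,j)\le\sigma. \tag{10}$$

Applying (9) along a path gives an element $w$ of length at most $\sigma_*t$ such that $\zeta_j(y)=\zeta_i(wy)$ for all $y\in B_{2t}$. Thus $\zeta_i(u)=\zeta_i(wv)$, and (V2) gives the first assertion. Taking $x=v^{-1}$ gives $z_j=\zeta_i(uv^{-1})$. So $j\in Q_{k\sigma}(i)=Q_\sigma(i)$, which gives the second.

Declare $(i,u)\sim(j,v)$ if $\zeta_i(u)=\zeta_j(v)$ and $\mathrm{dist}(i,j)\le\sigma$. By (10) and $k\ge2$, this is an equivalence relation on $\mathcal V\times B_t$. Let $\Omega$ be its set of classes. For $g\in\mathcal G$, define

$$[i,u]\,g=[i,ug]\qquad\text{whenever }u,ug\in B_t.$$

By (10), this is a well-defined partial injection of $\Omega$, whose inverse is given by $g^{-1}$.

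For $p=[i,u]$, put $\phi_p(x)=\zeta_i(ux)$ for $x\in B_t$. By (10), this depends only on $p$. Also, $\phi_{pg}(x)=\phi_p(gx)$ for $x\in B_{t-1}$.

Suppose that a reduced word $w\in B_k$ can be traced from $p$ and ends at $p'$. Then $\phi_{p'}(1)=\phi_p(w)$. The representatives used in the first and last steps lie at vertices within distance $(k-1)\sigma$. By (10),

$$p'=p\quad\Longleftrightarrow\quad\phi_p(w)=\phi_p(1).$$

By (V3), every point from which all of $B_k$ can be traced is legal.

*Step 3: expansion.* For nonempty $\Omega'\subseteq\Omega$, let $\partial\Omega'$ be the set of $p\in\Omega'$ for which some $pg$ is undefined or lies outside $\Omega'$. Restrict each basis element to a partial injection of $\Omega'$, and extend it to a permutation of $\Omega'$.

In this action, $p$ is legal unless $pB_k$ meets $\partial\Omega'$. Fact 1 therefore gives $|B_k||\partial\Omega'|\ge\delta|\Omega'|$. So the symmetric substochastic matrix

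$$\Pi(p,p')=|\{g\in\mathcal G:pg=p'\}|\,/\,|\mathcal G|$$

satisfies

$$\sum_{p\in\Omega'}\big(1-\Pi(p,\Omega')\big)\ge h|\Omega'|\qquad\text{for every }\Omega'\subseteq\Omega. \tag{11}$$

Cheeger's inequality [22, Ch. 6] now gives $\|\Pi\|\le\sqrt{1-h^2}$. We recall its proof. Let $f\ge0$ be a unit eigenvector with eigenvalue $\lambda=\|\Pi\|$. Add a point $\infty$ with $f(\infty)=0$ and $\Pi(p,\infty)=\Pi(\infty,p)=1-\Pi(p,\Omega)$. Apply (11) to the level sets of $f^2$, and then apply Cauchy–Schwarz:

$$h\le\tfrac12\sum_{p,p'}\Pi(p,p')\,|f(p)^2-f(p')^2|\le\sqrt{(1-\lambda)(1+\lambda)}.$$

*Step 4: counting.* No vertex of $\mathcal V$ is crowded, so $i\mapsto[i,1]$ embeds $\mathcal V$ in $\Omega$. Suppose that $(j,\bar a)$ is served by a satisfied arc from $(i,a)$, with $i,j\in\mathcal V$. Then $\bar a$ can be traced from $[j,1]$, and it ends at $[j,\bar a]=[i,1]$. The number of such ports is therefore at most

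$$m\,\langle1_{\mathcal V},\Pi^t1_{\mathcal V}\rangle\le mn(1-h^2)^{t/2}\le\eta nm/4 .$$

Adding the exceptions of Step 1 shows that the value is at most $\eta$. ∎

## Appendix D. Proof of Lemma 2

Choose all values of $c$ independently and uniformly, and fix $P$. Call an ordered pair $(j,x)$ of distinct names *bad* if $x\in\mathcal F(P_{j,y})$ for some $y$.

Condition on the column $c(\cdot,j)$, which determines each $\mu=P_{j,y}$. For a fixed tag $y'$, the sum

$$\sum_{\alpha\text{ light}}\mu(\alpha)\,1\{c(\alpha,x)=y'\}$$

has mean at most $1/\nu$, and its squared weights sum to at most $\nu^{-5}$. By Hoeffding's inequality, it exceeds $2/\nu$ with probability at most $\exp(-2\nu^3)$. So a given pair is bad with probability at most $\nu^2\exp(-2\nu^3)$.

Disjoint pairs involve different columns and are bad independently. Since $\nu\ge2L$, the probability that there are $M^4$ disjoint bad pairs is at most

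$$\big(|\mathcal J|^2\nu^2\exp(-2\nu^3)\big)^{M^4}\le2^{-M^4}.$$

For every $c$, the set of bad pairs depends on $P$ only through the truth values of the inequalities

$$P(\{\alpha\}\times C)>\nu^{-5}P([M]\times C),\qquad P(C'\times C)>\tfrac2\nu P([M]\times C),$$

where $\alpha\in[M]$ and $C,C'\subseteq[M]$. These are at most $2\cdot4^M$ homogeneous linear inequalities in $M^2$ variables. By the Sauer–Shelah bound for halfspaces, they have at most $(2\cdot4^M+1)^{M^2}\le2^{3M^3}$ truth patterns.

Since $M>3$, the union bound gives a function $c$ for which no $P$ has $M^4$ disjoint bad pairs. We can find one by listing the feasible patterns with linear programming and trying every $c$.

Let $\mathcal E(P)$ be the union of a maximal family of disjoint bad pairs. It has at most $2M^4-2$ elements and meets every bad pair, which proves (2). For the last assertion, take $A\sim\mu$ and $A'$ constant, and apply (2) to any $j\notin\mathcal E(P)$. ∎

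## Appendix E. Proof of Lemma 3

Let $\prec$ be a uniformly random ordering of the ports, independent of everything else. Let $\Phi_e$ be the set of ports preceding $e$. Define three conditional laws of $A_e$:

$$
\mu_e^0\ \text{ given }(T,\prec,A_{\Phi_e}),\qquad
\mu_e^1\ \text{ given }(T,\prec,A_{\Phi_e},E),\qquad
\mu_e^2\ \text{ given }(T,E).
$$

Put $\imath_e=-\log\mu_e^0(A_e)$ and $\imath_e'=-\log\mu_e^1(A_e)$. The event

$$\mathcal H_e=\{\imath_e\ge\eta\nu\}$$

is determined by $(A,\prec)$. Call $e$ *hidden* if $\Pr(\mathcal H_e|A)\ge\eta$, and *exposed* otherwise.

### A. The number of exposed ports

By the chain rule,

$$\sum_e\mathbb E\,\imath_e=H(A|T)\ge N\nu-nR'\ge N\nu/2-N.$$

We have $\mathbb E\,2^{\imath_e-\nu}\le1$. Since $u^+\le2^u$ for all real $u$, it follows that $\mathbb E(\imath_e-\nu)^+\le1$. Hence

$$\mathbb E\,\imath_e\le\eta\nu+\nu\Pr(\mathcal H_e)+1\le2\eta\nu+\nu\Pr\{e\text{ hidden}\}+1.$$

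Summing over $e$ proves (4).

### B. The wiring

Put $\tau=\eta^2/8$. For exposed $e$, let $\mathcal N(e)$ be empty. For hidden $e$, let

$$\mathcal N(e)=\{e':\ \Pr(\mathcal H_e\cap\{e'\prec e\}\,|\,A)<\tau\}. \tag{12}$$

This set contains $e$ and depends only on $A$.

Suppose that its size $b'$ exceeds $4/\eta$. Given $A$, the number $\varrho$ of its members that precede $e$ is uniform on $\{0,\dots,b'-1\}$. Thus

$$\Pr\{\varrho<\eta b'/4\,|\,A\}\le\eta/4+1/b'<\eta/2.$$

It follows that $\mathbb E[\varrho\,1_{\mathcal H_e}|A]\ge(\eta/2)(\eta b'/4)=\tau b'$, which contradicts (12). So $\mathcal N$ is a $b$-wiring.

### C. Successful guesses are rare

For $s=1,2$, define the event

$$\mathcal U_e^s=\big\{\bar J_e\notin\mathcal F(\mu_e^s)\cup\{\perp\}\big\},$$

and put $\gamma_e(A)=\Pr\big(\mathcal H_e\cap(\mathcal U_e^1\cup\mathcal U_e^2)\,|\,A\big)$. We claim that

$$\sum_e\mathbb E\,\gamma_e(A)=\mathcal O\Big(\frac{N\log\nu}{\nu}\Big). \tag{13}$$

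The pair $(\hat J_e,\hat c_e)$ is a function of $(T,E,W,Z^n)$, and $(W,Z^n)$ is independent of $(A,E,\prec)$. So further conditioning on this pair does not change $\mu_e^s$. By the definition of $\mathcal F$,

$$\Pr\big(\mathcal U_e^s,\ \mu_e^s(A_e)\le\nu^{-5}\big)\le2/\nu. \tag{14}$$

At most $\nu^5$ secrets have $\mu_e^s$-mass above $\nu^{-5}$, and they are determined by the variables on which $\mu_e^1$ is conditioned. Hence

$$\Pr\big(\mu_e^s(A_e)>\nu^{-5},\ \imath_e'\ge\eta\nu/2\big)\le\nu^52^{-\eta\nu/2}. \tag{15}$$

Finally, the names $J$ are independent of $A$, and each tag has $\nu$ values. The chain rule gives

$$\sum_e\mathbb E(\imath_e-\imath_e')=I(A;E|T)\le N\log\nu.$$

Also $\mathbb E\,2^{\imath_e'-\imath_e}\le1$, so $\mathbb E(\imath_e'-\imath_e)^+\le1$. Markov's inequality applied to $(\imath_e-\imath_e')^+$ yields

$$\sum_e\Pr\big(\mathcal H_e,\ \imath_e'<\eta\nu/2\big)\le\frac{2N(1+\log\nu)}{\eta\nu}. \tag{16}$$

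Adding (14)–(16) proves (13).

### D. The entropy of the remaining names

Fix a value $\mathbf a$ of $A$ and a port $e$ that is hidden for it. Write $\mathcal N=\mathcal N(e)$ and $\gamma=\gamma_e(\mathbf a)$. All entropies and probabilities below are conditioned on $A=\mathbf a$, while posterior laws such as $\mu_e^s$ keep their original meaning. The names remain independent and uniform.

We use two elementary facts.

- By independence, $I(\tilde J_e;J_f|J_C)$ is nondecreasing in the set of ports $C\not\ni f$.
- Suppose that a variable in $\mathcal J\cup\{\perp\}$ belongs, except with probability $\pi$, to a list of at most $2M^4$ values that contains $\perp$ and is determined by some side information. By the list form of Fano's inequality, its entropy given that information is at most $4\nu+2+\pi L\nu^2$.

We bound the two terms in

$$H(\tilde J_e)=I(\tilde J_e;J_{\mathcal N})+H(\tilde J_e|J_{\mathcal N}).$$

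*Names inside $\mathcal N$.* Write $-f$ for the set of all ports other than $f$. The chain rule and the first fact give

$$I(\tilde J_e;J_{\mathcal N})\le\sum_{f\in\mathcal N}H(\tilde J_e|J_{-f}).$$

Fix $f\in\mathcal N$; the choice $f=e$ is allowed. Let $P$ be the posterior law of $(A_e,A_f)$ given $(T,E_{-f})$, for this fixed pair of ports. Since $J_f$ is independent of $(A,E_{-f})$,

$$\mu_e^2=P_{J_f,\,c(A_f,J_f)}.$$

Given $A=\mathbf a$, the law $P$ is a function of $J_{-f}$. So $J_f\in\mathcal E(P)$ has probability at most $2M^4/|\mathcal J|$. Outside this event and $\mathcal U_e^2$, Lemma 2 gives $\bar J_e\in\mathcal E(P)\cup\{J_f,\perp\}$, and hence $\tilde J_e\in\mathcal E(P)\cup\{\perp\}$.

Given $A$, the events $\mathcal U_e^2$ and $\mathcal H_e$ are independent, so $\Pr(\mathcal U_e^2)\le\gamma/\eta$. The second fact now yields

$$I(\tilde J_e;J_{\mathcal N})\le b\Big(4\nu+2+\Big(\frac\gamma\eta+\frac{2M^4}{|\mathcal J|}\Big)L\nu^2\Big). \tag{17}$$

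*Names outside $\mathcal N$.* List the ports outside $\mathcal N$ in a fixed order. Let $w_f$ be the mutual information between $\tilde J_e$ and $J_f$, given $J_{\mathcal N}$ and the names earlier in this list. Then

$$H(\tilde J_e|J_{\mathcal N})=H(\tilde J_e|J)+\sum_{f\notin\mathcal N}w_f.$$

For every fixed set of ports $\Phi$,

$$H(\bar J_e|J_{\Phi^c})\ge H(\tilde J_e|J_{\mathcal N\cup\Phi^c})\ge H(\tilde J_e|J)+\sum_{f\in\Phi\setminus\mathcal N}w_f. \tag{18}$$

The first inequality holds because $\tilde J_e$ is a function of $(\bar J_e,J_{\mathcal N})$. The second follows from the chain rule and the first fact.

Put $\Phi=\Phi_e$ in (18), multiply by $1_{\mathcal H_e}$, and average over $\prec$. By (12) and $\Pr(\mathcal H_e)\ge\eta\ge\tau$,

$$\tau H(\tilde J_e|J_{\mathcal N})\le\mathbb E_\prec\big[1_{\mathcal H_e}H(\bar J_e|J_{\Phi_e^c})\big].$$

The tagged names $E_{\Phi_e}$ are generated from $A_{\Phi_e}$ and independent randomness. They can therefore be dropped from the conditioning that defines $\mu_e^1$. For fixed $\mathbf a$ and $\prec$, the list $\mathcal F(\mu_e^1)\cup\{\perp\}$ is thus a function of $J_{\Phi_e^c}$. It contains $\bar J_e$ outside $\mathcal U_e^1$, so the second fact gives

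$$\tau H(\tilde J_e|J_{\mathcal N})\le4\nu+2+\gamma L\nu^2. \tag{19}$$

By (17) and (19), every hidden port satisfies

$$H(\tilde J_e|A=\mathbf a)=\mathcal O\big(\nu+\gamma_e(\mathbf a)\nu^2\big).$$

For exposed ports this entropy is zero. Averaging over $\mathbf a$, summing over $e$ and applying (13) proves (5). ∎

## References

[1] A. Shirazi, U. Basher and H. Permuter, "Channel coding and source coding with increased partial side information," arXiv:1304.3280, 2013.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[3] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[4] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, vol. 29, no. 5, 1983.

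[5] A. Rosenzweig, Y. Steinberg and S. Shamai, "On channels with partial channel state information at the transmitter," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[6] Y. Steinberg, "Coding for channels with rate-limited side information at the decoder, with applications," *IEEE Trans. Inf. Theory*, vol. 54, no. 9, 2008.

[7] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[8] F. Dupuis, W. Yu and F. Willems, "Blahut–Arimoto algorithms for computing channel capacity and rate-distortion with side information," in *Proc. IEEE ISIT*, 2004.

[9] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

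[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, no. 6, 2023.

[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[14] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[15] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[16] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[17] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[18] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

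[19] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[20] D. Unruh, "Random oracles and auxiliary input," in *Proc. CRYPTO*, 2007.

[21] R. Impagliazzo, L. A. Levin and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM STOC*, 1989.

[22] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
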